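# Counting Bits in the Sky: Upper and Lower Convergence Bounds for Federated Learning over Capacitated LEO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence theorem of Zhao et al. for federated learning (FL) with joint routing and client selection has an error floor that grows with the number $I$ of satellites. We study the best guarantee that the links permit, under the same assumptions of a smooth global loss and bounded gradient divergence. From maximum flows in the time-varying graph we define a quantity $\Gamma$. On every network, every randomized protocol has worst-case squared gradient norm $\Omega(\Gamma)$, however it selects, compresses, and codes. This requires a model dimension of order at least $T\log(TIQ)$, for $T$ rounds and $Q$ gradient queries per satellite. Conversely, with known topology, packetized links, and coding at relays, a deterministic protocol attains $O(\Gamma\log I)$ in three cases: time-varying links that carry whole models, stable symmetric links of any capacity, and arbitrary networks at high accuracy. In the last case the divergence disappears from the bound.

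**Index Terms**—Satellite networks, federated learning, client selection, time-varying graphs, network coding, lower bounds.

## I. INTRODUCTION

When low earth orbit (LEO) satellites train a model together, every model and gradient must cross links whose presence and capacity change over time. Leaving out poorly connected satellites shortens an iteration but biases its gradient. Routing and client selection therefore determine the convergence rate jointly.

Zhao et al. [1] formulated this joint problem on time-varying graphs. Suppose that the global loss $F$ is $L$-smooth with initial gap $\Delta$, and that local gradients are within $\epsilon$ of $\nabla F$. Suppose also that each round selects $M$ clients of total weight at least $A^{\rm lb}$. At its largest permitted learning rate, their Theorem 5 yields

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le\frac{2ML\Delta}{TA^{\rm lb}}+\frac{I\epsilon^2}{A^{\rm lb}}.\tag{1}$$

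The link capacities do not appear in (1). It leaves open which part of the error the network forces, and whether compression or local training could remove that part.

Biased, arbitrary, and cost-aware client selection were analyzed in [2]–[4], without link capacities. The study in [5] aggregates updates at relay satellites. The works [6], [7] give near-optimal nonconvex rates for worst-case static and time-varying graphs, with whole vectors sent over each link. Lower bounds under compression appear in [8], [9]. Closest to our work, Tyurin [10] obtains near-optimal time complexities on static capacitated graphs through minimum cuts, Gomory–Hu trees, and Steiner tree packing. That work also accounts for stochastic computation time, which we do not. To our knowledge, the lower bounds in [8]–[10] restrict both the algorithm and the form of its messages. The bounds of [11], [12] permit arbitrary messages, but concern convex losses and grow only logarithmically with the inverse accuracy.

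Our contributions are as follows.

1) For every time-varying network and sufficiently large model dimension $d$, we prove a lower bound $\Omega(\Gamma)$ against all randomized protocols with arbitrary messages (Theorem 7).

2) We give a coded protocol that matches it within $O(\log I)$ in the three cases of Theorem 4. The first case corresponds to the integer-capacity model of [1], with the server allowed to change between iterations.

3) For stable symmetric links, we evaluate $\Gamma$ and find a near-optimal client set in polynomial time (Corollary 8). What matters is the connectivity of most of the data, which can far exceed the global minimum cut. For two equally weighted satellites, small $\delta$, and large $d$, reaching $\|\nabla F\|\le\delta$ takes $\Theta(dL\Delta/\delta^2)$ bits, with no logarithmic gap.

The protocol combines network coding [13]–[15] with modular coding of sums and nearby vectors [16], [17]. The lower bound builds on gated chains and radial maps [18], [19], used blockwise as in [20], and on splitting a chain between machines [21]. Its new ingredient is a single block of at least $d/2$ coordinates that is reused at every stage. Each stage then costs $\Omega(d)$ bits under any encoding, while the gradient divergence stays bounded.

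## II. SYSTEM MODEL

### A. Federated Learning

Denote by $\mathcal I=\{1,\dots,I\}$, $I\ge2$, the set of satellites. Satellite $i$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$ and a weight $\gamma_i>0$, with $\sum_i\gamma_i=1$. Write $\gamma(S)=\sum_{i\in S}\gamma_i$ and $\gamma_{\min}=\min_i\gamma_i$.

The global loss is $F=\sum_i\gamma_if_i$, and the initial model is $w_0=0$. In [1], the loss is written as a sum over selected clients, but the convergence proof telescopes one fixed function. We take that function to be the sum over all satellites.

**Basic Assumptions** (with known $L,\epsilon,\Delta>0$):

- $\nabla F$ is $L$-Lipschitz.
- $\|\nabla f_i(w)-\nabla F(w)\|\le\epsilon$ for all $i$ and $w$.
- $F(0)-\inf F\le\Delta$.

They imply $\|\nabla F(w)\|^2\le2L\Delta$ whenever $F(w)\le F(0)$. Constants in $O$, $\Omega$, and $\Theta$ are absolute.

### B. Inter-Satellite Routing Model

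Each of $T$ rounds has a training phase followed by a communication phase. One more training phase follows round $T$.

1) *Training*: Satellite $i$ evaluates $(f_i,\nabla f_i)$ at adaptively chosen points. It makes at most $Q\ge1$ such queries over the whole run.

2) *Communication*: The phase consists of finitely many slots. In a slot, each arc $(u,v)$ carries a bit string whose length is the arc's capacity in that slot, possibly zero. The string can be used by $v$ from the next slot on. Capacities are known in advance. A snapshot of [1] is a run of slots with one topology.

In a *protocol*, each query and message is an arbitrary measurable function of what the satellite has seen and of a shared random seed. At the end, a satellite designated by the protocol outputs a model $\hat w$.

A *window* $W$ is an interval of rounds. Its time-varying graph $G_W$ has a copy of each satellite at every slot boundary. The arcs of a slot join consecutive layers, and caching arcs of infinite capacity join consecutive copies of a satellite. This graph is acyclic.

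Denote by $\mu_W(R,v)$ the maximum flow, in bits, from the first copies of the satellites in $R$ to the last copy of $v$. It is infinite if $v\in R$. For the empty window it is zero if $v\notin R$. By caching, flows in successive windows can be added or concatenated.

For the upper bounds only, we assume *packetized links*: every capacity is a multiple of an integer word length $b$ with

$$\log_2(32IT\sqrt d)\le b\le d.\tag{2}$$

### C. Problem Formulation

We seek the smallest $\|\nabla F(\hat w)\|^2$ that a protocol can guarantee on a given network.

Call a pair $(R,B)$ of satellite sets *separated* in $W$ if $\mu_W(R,v)\le d/100$ for every $v\in B$. Define

$$\beta(W)=\max_{(R,B)\text{ separated in }W}\min\{\gamma(R),\gamma(B)\},\tag{3}$$

$$\Gamma=\min\left\{L\Delta,\ \epsilon^2\beta(\emptyset)^2,\ \min_{W_1,\dots,W_N}\left[\frac{L\Delta}{N}+\epsilon^2\max_j\beta(W_j)^2\right]\right\}.\tag{4}$$

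The inner minimum ranges over all $N\ge1$ and all disjoint nonempty windows in $\{1,\dots,T\}$. The three terms correspond to doing nothing, training on one satellite, and cooperating over $N$ windows.

## III. ALGORITHM

### A. Coded Downloading and Aggregation

Fix a prime $p$ with $2^{b-1}<p<2^b$, so that one word holds an element of $\mathbb F_p$. The following lemma is known [13]–[15]. It replaces the joint flow constraints of [1] by one constraint per client.

**Lemma 1.** *Let $s\in\mathcal I$ and $S\subseteq\mathcal I$. If $\mu_W(s,i)\ge kb$ for all $i\in S$, then $s$ can deliver a vector in $\mathbb F_p^k$ to all of $S$ during $W$. If $\mu_W(i,s)\ge kb$ for all $i\in S$, and $i$ holds $\xi_i\in\mathbb F_p^k$, then $s$ can obtain $\sum_{i\in S}\xi_i$ during $W$.*

*Proof.* The linear multicast theorem [14] applies to an acyclic network with integer capacities, over a field with more elements than receivers. It states that a linear code delivers $k$ symbols to all receivers if each has maximum flow at least $k$. As $p>I$, the first claim follows.

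For the second, take such a code on the reversed graph, including its decoders, and transpose every local linear map. The transfer matrix from each $i\in S$ to $s$ is the transpose of the identity. By linearity, $s$ receives the sum. ∎

**Lemma 2.** *For an integer $1\le\rho\le8IT$, let $k(\rho)=\lceil d\log_2(17\rho)/(b-1)\rceil$. There is $H_\rho\in\mathbb F_p^{k(\rho)\times d}$ such that $x\mapsto H_\rho x \bmod p$ is injective on the integer points of every Euclidean ball of radius $\rho\sqrt d$.*

*Proof.* The difference $x$ of two distinct such points has $\|x\|_\infty\le2\rho\sqrt d<p$ by (2), so it is nonzero modulo $p$. It also has $\|x\|_1\le2\rho d$. The number of possible differences is therefore at most

$$2^d\binom{(2\rho+1)d}{d}\le(17\rho)^d<p^{k(\rho)}.$$

A uniformly random matrix maps each of them to zero with probability $p^{-k(\rho)}$. Hence some matrix maps none of them to zero. ∎

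With one extra word for a flag, a message has length

$$\ell(\rho)=b\,(k(\rho)+1)=O(d\log(2\rho))\ \text{bits}.\tag{5}$$

### B. Solution Scheme and Algorithm Design

A *plan* with $n$ iterations consists of disjoint nonempty windows $D_1,U_1,\dots,D_n,U_n$ in this order, servers $s_0,\dots,s_n$, and client sets $S_j\ni s_j$. Iteration $j$ is a *repeat* if $j>1$ and $(S_j,s_j)=(S_{j-1},s_{j-1})$. Put $\rho_j=8I$ for a repeat and $\rho_j=8In$ otherwise. We require

$$\mu_{D_j}(s_{j-1},i)\ge\ell(\rho_j),\qquad\mu_{U_j}(i,s_j)\ge\ell(\rho_j),\qquad i\in S_j.\tag{6}$$

We also allow a *local plan*, in which one satellite is the server and sole client. It performs any number $n$ of iterations in one training phase and skips all coding.

Given a plan, set $\alpha=\max_j(1-\gamma(S_j))$ and

$$\delta=\max\{\sqrt{L\Delta/n},\,4\epsilon\alpha\},\qquad\eta=\frac{\delta}{L\sqrt d},\qquad\kappa=\frac{\delta}{2I\sqrt d}.$$

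The protocol is given in Algorithm 1, where $[\cdot]$ rounds each coordinate to a nearest integer. To *decode* is to invert $H_{\rho_j}$ on a ball of radius $\rho_j\sqrt d$. In a repeat, the ball is centered at the corresponding vector of the previous iteration. Otherwise it is centered at zero.

---

**Algorithm 1** Coded Selection and Routing

1. **for** $j=1,\dots,n$ **do**
2. &emsp;During $D_j$, server $s_{j-1}$ multicasts $H_{\rho_j}(w_{j-1}/\eta)$ and a stop flag, initially off, to $S_j$.
3. &emsp;Each $i\in S_j$ decodes $w_{j-1}$ and forms $q_i=\big[\gamma_i\nabla f_i(w_{j-1})/(\kappa\gamma(S_j))\big]$.
4. &emsp;During $U_j$, server $s_j$ obtains $\sum_{i\in S_j}H_{\rho_j}q_i$, decodes $\sum_iq_i$, and sets $g_j=\kappa\sum_iq_i$.
5. &emsp;If $\|g_j\|\le8\delta$, the flag is switched on permanently.
6. &emsp;If the flag is on, $w_j=w_{j-1}$. Otherwise $w_j=w_{j-1}-\eta\big[\sqrt d\,g_j/\|g_j\|\big]$.
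7. Server $s_n$ outputs $\hat w=w_n$.

---

**Theorem 3.** *Under the basic assumptions and (2), Algorithm 1 satisfies, for every plan,*

$$\|\nabla F(\hat w)\|^2\le81\max\{L\Delta/n,\ 16\epsilon^2\alpha^2\}.\tag{7}$$

*This remains true if each local gradient is computed with error at most $\delta/4$.*

*Proof.* The transmissions are feasible by (6) and Lemma 1. We first analyze the run with correct decoding. Since $\sum_i\gamma_i(\nabla f_i-\nabla F)=0$,

$$\Big\|\sum_{i\in S_j}\frac{\gamma_i}{\gamma(S_j)}\nabla f_i-\nabla F\Big\|\le\epsilon\,\frac{\min\{\gamma(S_j),1-\gamma(S_j)\}}{\gamma(S_j)}\le2\epsilon\alpha\le\frac\delta2.$$

Rounding adds at most $I\kappa\sqrt d/2=\delta/4$, and inexact gradients add at most $\delta/4$. Hence

$$\|g_j-\nabla F(w_{j-1})\|\le\delta.\tag{8}$$

A step with the flag off equals $-(\delta/L)(g_j/\|g_j\|+r)$ with $\|r\|\le1/2$. Its length is at most $3\delta/(2L)$. By smoothness, (8), and $\|g_j\|>8\delta$,

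$$F(w_{j-1})-F(w_j)\ge\frac\delta L\Big(\frac{\|g_j\|}2-\frac{3\delta}2\Big)-\frac{9\delta^2}{8L}>\frac{\delta^2}L\ge\frac\Delta n.$$

There cannot be $n$ such steps. Thus the flag is switched on, and (8) gives $\|\nabla F(\hat w)\|\le9\delta$.

It remains to check the decoding radii. The integer vector $w_j/\eta$ moves by at most $\frac32\sqrt d$ per iteration and has norm at most $\frac32n\sqrt d$. This suffices for Line 3 in both cases.

Since $F(w_{j-1})\le F(0)$, we have $\|g_j\|\le\sqrt{2L\Delta}+\delta\le3n\delta$. By (8) and smoothness, $\|g_j-g_{j-1}\|\le\frac72\delta$. After division by $\kappa$, these bounds become $6In\sqrt d$ and $7I\sqrt d$, which suffice for Line 4. By Lemma 2 and induction, every decoding is correct. ∎

The tolerance in Theorem 3 covers the minibatches of [1]. Suppose independent minibatch gradients are unbiased and within $\epsilon$ of $\nabla F$. Averaging $O(1+\epsilon^2\delta^{-2}\log(nI/\zeta))$ of them meets the tolerance throughout with probability $1-\zeta$, by Hoeffding's inequality in Hilbert space [22].

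We do not claim an efficient decoder for $H_\rho$. Replacing $H_\rho$ by the identity makes decoding coordinatewise, with messages of $d+1$ words.

### C. Convergence Analysis

We now construct plans from the windows in (4), and single out two classes of networks.

1) *Whole-model links*: For every round $t$ and all $u,v$, the flow $\mu_{\{t\}}(u,v)$ is zero or at least $\ell(8IT)$. The topology is otherwise arbitrary. This is the counterpart of measuring capacities in whole models, as in [1].

2) *Stable symmetric links*: Slot capacities are symmetric and periodic, and every round consists of the same number $K\ge2I$ of periods. A fixed symmetric network with $K$ slots per round is an example. The capacity per round may be far below one model.

**Theorem 4.** *Assume the basic assumptions and (2). Let $W_1,\dots,W_N$ be disjoint nonempty windows with $\beta(W_j)\le\beta$. If the network has whole-model links, or has stable symmetric links, or if $\beta=0$, then a deterministic protocol guarantees*

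$$\|\nabla F(\hat w)\|^2=O\Big(\frac{L\Delta\log I}{N}+\epsilon^2\beta^2\Big).\tag{9}$$

*Consequently, $O(\Gamma\log I)$ is attained for both classes of networks, and for every network with $\Gamma<\epsilon^2\gamma_{\min}^2$.*

*Proof.* By Theorem 3, it suffices to find a plan with $\alpha=O(\beta)$ and $n=\Omega(N/\log I)$. If $N=O(\log I)$ is too small for one iteration, the output $0$ already satisfies (9).

*Case $\beta=0$.* No pair of singletons is separated, so every flow between two satellites exceeds $d/100$ in each window. Select all satellites and fix any server. Flows add over windows. By (5), the first iteration needs $O(\log(In))$ windows, and each later one is a repeat and needs $O(\log I)$. Hence $n$ iterations need $O(n\log I)$ windows.

*Stable symmetric links.* Give each link its total capacity per round, and let $\lambda(u,v)$ be the minimum cut between $u$ and $v$ in this static graph. Decompose a maximum flow for the per-period capacities into simple paths. Launch it in each of the first $K-I+1$ periods of a round, advancing one hop per period. This shows

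$$\mu_W(u,v)\ge|W|\,\lambda(u,v)/2.\tag{10}$$

Take a Gomory–Hu tree [23] of the static graph. Removing a tree edge gives a network cut whose capacity is the edge's label, and $\lambda(u,v)$ is the smallest label on the tree path from $u$ to $v$.

Let $W$ be a shortest one of the given windows. Contract all tree edges with label above $d/(100|W|)$. Let $S$ be a weighted centroid of the contracted tree, so that every branch at $S$ has weight at most $1/2$. At most $d/100$ bits can enter a branch during $W$. Thus each branch $B$ gives a separated pair $(\mathcal I\setminus B,B)$, and $\gamma(B)\le\beta$.

Suppose that the branches have total weight above $3\beta$. Collect branches into $R$ until its weight first exceeds $\beta$. Then $\gamma(R)\le2\beta$, so the remaining branches form a set $B$ of weight above $\beta$. Each $v\in B$ is cut off from $R$ by the boundary of its own branch. Hence $(R,B)$ is separated, a contradiction. Therefore

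$$1-\gamma(S)\le3\beta,\qquad\lambda(u,v)>\frac d{100|W|}\quad\text{for distinct }u,v\in S.\tag{11}$$

By (10), flows within $S$ exceed $d/200$ in every given window. Select $S$, fix a server in $S$, and count windows as in the first case.

*Whole-model links.* If $\beta>1/8$, a local plan with $n=N$ suffices. Assume $\beta\le1/8$. Say that $u$ *reaches* $v$ in a window if the flow from $u$ to $v$ is positive. Concatenating round by round shows that such a flow is at least $\ell(8IT)$.

In each $W_j$, any set of weight above $\beta$ has a member that reaches a member of any other such set. This property is invariant under time reversal. It implies that a set of weight above $\beta$ reaches weight at least $1-\beta$.

Consider a block of $J=\lceil\log_2I\rceil+1$ successive windows. Call a satellite a *sender* if it reaches weight at least $1-\beta$ over the block. We claim that non-senders have total weight at most $1/4$. The argument adapts the standard removal of a maximal non-expanding set [24].

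Put $X_J=\emptyset$. For $k=J,\dots,1$, let $\mathcal N_k(Y)$ be the set of satellites outside $X_k$ that $Y$ reaches in the $k$th window. Let $X_{k-1}$ be a heaviest set $X$ with

$$\gamma(X)\le\beta,\qquad\gamma(\mathcal N_k(X))\le2\gamma(X).$$

Every nonempty $Y$ disjoint from $X_{k-1}$ with $\gamma(Y)\le\beta$ satisfies $\gamma(\mathcal N_k(Y))>2\gamma(Y)$. Otherwise $X'=X_{k-1}\cup Y$ has $\gamma(\mathcal N_k(X'))\le2\gamma(X')\le4\beta$. Maximality forces $\gamma(X')>\beta$, so $\gamma(\mathcal N_k(X'))\ge1-2\beta>4\beta$, a contradiction.

Now start from $\{i\}$ with $i\notin X_0$ and $\gamma_i\ge1/(8I)$, and apply $\mathcal N_1,\mathcal N_2,\dots$ in turn. The weight more than doubles until it exceeds $\beta$, which takes at most $J-1$ windows. After one more window, $i$ has reached weight at least $1-\beta$. The excluded satellites weigh at most $\beta+1/8\le1/4$, proving the claim.

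By time reversal, all satellites except for weight $1/4$ are *receivers*, meaning that they are reached from weight at least $1-\beta$ over the block.

Use successive blocks as $D_1,U_1,\dots,D_n,U_n$, with $n=\lfloor N/(2J)\rfloor$. Let $s_0$ be a sender for $D_1$. Choose $s_j$ to be reached by $s_{j-1}$ in $D_j$, a receiver for $U_j$, and, if $j<n$, a sender for $D_{j+1}$. These conditions exclude weight at most $5/8$, so $s_j$ exists. Let $S_j$ consist of the satellites that are reached by $s_{j-1}$ in $D_j$ and reach $s_j$ in $U_j$. Then $s_j\in S_j$, condition (6) holds, and $\alpha\le2\beta$. This proves (9).

*The bound in terms of $\Gamma$.* If $\Gamma=L\Delta$, output $0$. If $\Gamma=\epsilon^2\beta(\emptyset)^2$, use the local plan at a heaviest satellite with $n=\lceil L\Delta/\Gamma\rceil$. This suffices because

$$1-\max_i\gamma_i\le3\beta(\emptyset).\tag{12}$$

To see (12), separate a heaviest satellite from the others if its weight is at least $1/3$. If not, some set has weight in $[1/3,2/3]$ and can be separated from its complement.

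Otherwise apply (9) to the minimizing windows in (4). If $\Gamma<\epsilon^2\gamma_{\min}^2$, these have $\beta=0$, since a positive $\beta(W)$ is at least $\gamma_{\min}$. ∎

To compare with (1), keep the server of [1] and assume whole-model links. In every second round of that scheme, select all satellites that can individually receive and return a model. They include the clients selected in [1], so (7) gives $O(L\Delta/T+\epsilon^2(1-A^{\rm lb})^2)$. The factors $M$, $I$, and $1/A^{\rm lb}$ are gone. Theorem 4 further optimizes the length of an iteration and the location of the server.

## IV. LOWER BOUND

### A. A Hard Family of Losses

The losses have $n$ stages. At stage $j$, the satellites in a set $R_j$ can see a long secret vector $e_j$. A satellite in another set $B_j$ must query a point correlated with $e_j$ to reveal a short secret vector $u_j$, which opens the next stage.

Write $P(z)=z/\sqrt{1+\|z\|^2}$. For a unit vector $e$, the function $\langle e,P(z)\rangle$ has value, gradient, and Hessian bounded by absolute constants.

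**Lemma 5.** *Let $\|e\|=1$, $x(z)=\langle e,P(z)\rangle$, and $c\ge1$. If $x(z)\le1/2$, then $\|z/2-c\nabla x(z)\|\ge1/24$.*

*Proof.* Put $\tau=\sqrt{1+\|z\|^2}$ and $\nu=\|P(z)\|^2=1-\tau^{-2}\ge x^2$. Since $\nabla x=(e-xP)/\tau$,

$$E:=\langle z/2-c\nabla x,\,P-e\rangle=\frac\tau2(\nu-x)+\frac c\tau\big(1-x^2-x(1-\nu)\big).$$

If $x\le0$, then $E\ge\nu/2+(1-\nu)^{3/2}\ge1/4$. If $0<x\le1/2$, the last bracket is at least $(1-x)(1-x^2)\ge3/8$, and there are three cases.

- For $\nu\ge3/4$, the first term is at least $1/4$.
- For $1/2\le\nu<3/4$, the first term is nonnegative and the second is at least $3/16$.
- For $\nu<1/2$, we have $\tau<\sqrt2$ and $\nu-x\ge-1/4$. Thus $E\ge3/(8\tau)-\tau/8>1/12$.

The claim follows from $\|P-e\|\le2$. ∎

Split $w=(z_0,z_1,\dots,z_n)$, with $z_0\in\mathbb R^{d-nm}$ and $z_j\in\mathbb R^m$ for $j\ge1$. Given unit vectors $e_j\in\mathbb R^{d-nm}$ and $u_j\in\mathbb R^m$, put

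$$x_j=\langle e_j,P(z_0)\rangle,\qquad y_j=\langle u_j,P(z_j)\rangle.$$

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,1/4]$ and $\pi/2$ on $[1/2,\infty)$, and let $\sigma=\sin^2\theta$. Fix also a smooth nondecreasing $\varphi$ that vanishes on $(-\infty,1/8]$ and has $\varphi'\ge1+4\max\sigma'$ on $[1/4,1/2]$.

For sets $R_j,B_j$ of weight at least $\beta_0>0$, define

$$a_j=(1-\sigma(y_j))\prod_{k<j}\sigma(y_k),$$

$$h_{ij}=\frac{\mathbf 1[i\in R_j]}{\gamma(R_j)}(1+x_j)+\frac{\mathbf 1[i\in B_j]}{\gamma(B_j)}\sigma(x_j)(1+y_j),$$

$$\tilde f_i(w)=\frac14\|w\|^2-\sum_{j=1}^n\varphi(y_j)-\sum_{j=1}^na_jh_{ij}.\tag{13}$$

The average $\tilde F=\sum_i\gamma_i\tilde f_i$ has the same form, with $h_{ij}$ replaced by $h_j=1+x_j+\sigma(x_j)(1+y_j)\in[0,4]$.

**Lemma 6.** *There is an absolute constant $C_0$ such that $\tilde F$ is $C_0$-smooth, $\tilde F(0)-\inf\tilde F\le C_0n$, and $\|\nabla\tilde f_i-\nabla\tilde F\|\le C_0/\beta_0$. Moreover, $\|\nabla\tilde F(w)\|\ge1/24$ whenever $y_n\le1/2$.*

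*Proof.* Let $v_1,\dots,v_n$ be functions whose values, gradients, and Hessians are bounded in norm by $V$. We first show that $\sum_ja_jv_j$ has gradient and Hessian of norm $O(V)$, independently of $n$.

Put $\theta_k=\theta(y_k)$ and $\psi=\bigotimes_{k=1}^n(\cos\theta_k,\sin\theta_k)$, a unit vector indexed by $\{0,1\}^n$. Then $\sum_ja_jv_j=\psi^\top D\psi$ for a diagonal matrix $D$. Its entry is $v_j$ at strings whose first zero is in position $j$, and $0$ at the all-ones string.

Write $\psi_k=\partial\psi/\partial\theta_k$ and $\psi_{kl}=\partial^2\psi/\partial\theta_k\partial\theta_l$ for $k<l$. The vectors $\psi,\psi_k,\psi_{kl}$ are orthonormal. Along a line with unit direction $(\xi_0,\dots,\xi_n)$, we have $\theta_k'=O(\|\xi_k\|)$, $\theta_k''=O(\|\xi_k\|^2)$, and

$$\psi'=\sum_k\theta_k'\psi_k,\qquad\psi''=\sum_k\theta_k''\psi_k-\sum_k(\theta_k')^2\psi+2\sum_{k<l}\theta_k'\theta_l'\psi_{kl}.$$

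Both have norm $O(1)$. The matrices $D,D',D''$ have operator norm at most $V$, so the product rule proves the assertion.

Taking $v_j=h_j$ gives smoothness, because the terms $\varphi(y_j)$ act on separate blocks. Taking $v_j=h_{ij}-h_j$ gives the divergence bound. The gap is at most $n\varphi(1)+4$, since $\tilde F(0)\le0$ and $\sum_ja_j\le1$.

For the last claim, write $\tilde F=\|w\|^2/4-\Phi(x,y)$, and let $j$ be the first index with $y_j\le1/2$. Then

$$\sum_ka_kh_k=(1-\sigma(y_j))h_j+\sigma(y_j)\bar h,$$

where $\bar h\ge0$ does not depend on $y_j$.

- If $y_j\ge1/4$, then $\partial\Phi/\partial y_j\ge\varphi'(y_j)-4\sigma'(y_j)\ge1$. Apply Lemma 5 to block $z_j$.
- If $y_j<1/4$ and $x_j>1/2$, then $\partial\Phi/\partial y_j=\varphi'(y_j)+1\ge1$. Again apply Lemma 5 to $z_j$.
- If $y_j<1/4$ and $x_j\le1/2$, then $\Phi$ depends on $z_0$ only through $x_j$, and $\partial\Phi/\partial x_j\ge1$. Apply Lemma 5 to $z_0$. ∎

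### B. Optimality

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Consider any network and weights, put $\bar n=\min\{T+1,3L\Delta/\Gamma\}$, and suppose that*

$$d\ge260\,\bar n\ln(6\bar nIQ).\tag{14}$$

*For every protocol, there are infinitely differentiable losses satisfying the basic assumptions for which $\|\nabla F(\hat w)\|^2\ge c\,\Gamma$ with probability at least $1/2$.*

*Proof.* *Stages.* Define $\beta_0>0$ by $\epsilon^2\beta_0^2=\Gamma/2$. By (4), $\beta(\emptyset)>\beta_0$. Put $t_0=0$. As long as one exists, let $t_j\le T$ be the first round with $\beta(\{t_{j-1}+1,\dots,t_j\})\le\beta_0$. Let $n-1$ be the number of rounds so found, and put $t_n=T+1$.

If $n\ge2$, then (4) gives $\Gamma\le L\Delta/(n-1)+\Gamma/2$. Together with $\Gamma\le L\Delta$ and $n\le T+1$, this yields $n\le\bar n$.

Stage $j$ contains the training phases $t_{j-1}+1,\dots,t_j$. The communication between them takes place in $W_j^-=\{t_{j-1}+1,\dots,t_j-1\}$. By construction, $\beta(W_j^-)>\beta_0$. Choose a pair $(R_j,B_j)$ that is separated in $W_j^-$ and has both weights above $\beta_0$.

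*Losses.* Let $m=\lceil128\ln(6nIQ)\rceil$, so that $nm\le d/2$ by (14). Draw all $e_j$ and $u_j$ independently and uniformly from their unit spheres. With $\delta_0^2=\Gamma/(3C_0^2)$, set

$$f_i(w)=\frac{C_0\delta_0^2}{L}\,\tilde f_i\Big(\frac{Lw}{C_0\delta_0}\Big).$$

By Lemma 6, $F$ is $L$-smooth, its gap is at most $\Gamma n/(3L)\le\Delta$, and the divergence is at most $C_0\delta_0/\beta_0\le\epsilon$. From now on, $x_j$ and $y_j$ are evaluated at rescaled points. It suffices to show that the output has $y_n<1/8$ with probability at least $1/2$, because its gradient then has norm at least $\delta_0/24$.

*A modified run.* During stage $j$, answer queries using (13) with two changes: replace $y_k$ by $0$ for all $k\ge j$, and delete the second term of $h_{ij}$. These answers depend only on $(e_k,u_k)_{k<j}$ and, for $i\in R_j$, on $e_j$.

The modified loss equals the true loss on a neighborhood of any query satisfying

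$$y_k<1/8\ \text{ for all }k\ge j,\qquad\text{and}\qquad x_j<1/4\ \text{ if }i\in B_j.\tag{15}$$

If all queries of the modified run satisfy (15), the two runs coincide by induction. We bound the failure probability in the modified run. For $e$ uniform on the unit sphere of $\mathbb R^r$, $\|v\|\le1$, and $0<a<1$, the spherical cap bound [25] states that $\Pr\{\langle e,v\rangle\ge a\}\le\exp(-ra^2/2)$.

*Short secrets.* Fix $k$. All queries in stages $1,\dots,k$, and the output if $k=n$, are independent of $u_k$. There are at most $IQ+1\le2IQ$ of these points. Summing over $k$, the probability that one of them has $y_k\ge1/8$ is at most

$$2nIQ\exp(-m/128)\le1/3.$$

*Long secrets.* Fix $j$ and $v\in B_j$, and condition on the seed and on $(e_k,u_k)_{k<j}$. This fixes all states at the start of stage $j$ and leaves $e_j$ uniform.

By the max-flow min-cut theorem, $G_{W_j^-}$ has a cut of capacity at most $d/100$ between $R_j$ and the last copy of $v$. No caching arc enters its sink side. Thus the sink side contains no copy of a satellite in $R_j$, and with each node it contains all earlier copies of the same satellite.

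Query answers on the sink side do not involve $e_j$. By induction over the layers, all states on that side are determined by the bits on the cut arcs. Hence, whatever $e_j$ is, the queries of $v$ during stage $j$ belong to a fixed list of at most $Q2^{d/100}$ points. Since $e_j$ has dimension at least $d/2$, the probability that one of them has $x_j\ge1/4$ is at most

$$Q\,2^{d/100}\exp(-d/64)\le Q\exp(-d/128)\le\frac1{6nI}.$$

The sum over $j$ and $v$ is at most $1/6$.

With probability at least $1/2$, the two runs therefore coincide and the output has $y_n<1/8$. Averaging over the secrets gives a fixed instance with the same property. The theorem follows with $c=1/(1728C_0^2)$. ∎

We remark that (2) and (14) hold at the scale simulated in [1], where $d=1.44\times10^6$, $I=66$, $T=100$, and $b=32$. There, (14) permits $Q=10^{18}$, and $\ell(8IT)$ is less than two thirds of the model size.

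For stable symmetric links, let $\lambda(S)$ be the minimum of $\lambda(u,v)$ over distinct $u,v\in S$. Put $\lambda(S)=\infty$ for a singleton.

**Corollary 8.** *For stable symmetric links,*

$$\Gamma=\Theta\left(\min\left\{L\Delta,\ \min_{S\ne\emptyset}\left[\frac{L\Delta}{T}\left\lceil\frac d{\lambda(S)}\right\rceil+\epsilon^2(1-\gamma(S))^2\right]\right\}\right).\tag{16}$$

*A minimizing $S$ can be found in polynomial time.*

*Proof.* Given $N$ windows, the shortest has $|W|\le T/N$. The set in (11) has $1-\gamma(S)\le3\beta$ and $\lceil d/\lambda(S)\rceil\le100T/N$. Together with (12), this bounds the minimum in (16) by $O(\Gamma)$.

Conversely, fix $S$ and let $r=\lceil d/\lambda(S)\rceil$. For a singleton, $\beta(\emptyset)\le1-\gamma(S)$. If $r>T$, use $\Gamma\le L\Delta$. Otherwise take $\lfloor T/r\rfloor\ge T/(2r)$ windows of length $r$. By (10), the two sets of a separated pair cannot both meet $S$, so each window has $\beta(W)\le1-\gamma(S)$. This proves (16).

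Every $S$ lies in one component of the Gomory–Hu tree after edges with labels below $\lambda(S)$ are deleted. It therefore suffices to test the heaviest singleton and the heaviest component for each label. ∎

One consequence is that a satellite behind a thin link should be left out while the target gradient norm is well above $\epsilon$ times its weight. The global minimum cut need not govern the rate.

As another consequence, take two equally weighted satellites joined by a stable link of $\lambda\le d$ bits per round. Then $\Gamma=\Theta(\min\{L\Delta,\epsilon^2,L\Delta d/(\lambda T)\})$. Let $\delta^2$ be at most a sufficiently small constant times $\min\{L\Delta,\epsilon^2\}$. Under (2) and (14), Theorems 4 and 7 show that $\lambda T=\Theta(dL\Delta/\delta^2)$ bits are necessary and sufficient for $\|\nabla F(\hat w)\|\le\delta$.

## V. CONCLUSION

We have bounded the convergence of on-orbit FL in terms of flows in its time-varying graph. For large models, the lower bound holds for every network and protocol. Coded aggregation matches it within $O(\log I)$ for whole-model links, for stable symmetric links, and whenever $\Gamma<\epsilon^2\gamma_{\min}^2$. We have not proved a matching upper bound for thin, irregularly varying links at lower accuracy. That case, the factor $\log I$, and the cost of local computation remain for future work.
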